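# Short symmetry proof of continued orthogonality in two-layer perceptron with multiple output units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning in a neural network can stall when two hidden units become alike. Yoshida, Karakida, Okada and Amari showed that, in a perceptron with two hidden units, an odd activation and several outputs, orthogonally initialized weights stay orthogonal in the limit of large input dimension. Their proof expands the order parameter equations entry by entry and matches Gaussian integrals. This paper gives a short proof in which no equation is expanded and no integrals are compared. We exchange the two hidden units and reverse the sign of one of them, in the student and the teacher at once. This preserves the equations and the initial state, hence the solution. It also negates the overlap of the two units, which must therefore be zero. We further show by counterexamples that the initial conditions under which the result was stated cannot be reduced to perpendicularity alone.

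Keywords: neural network, plateau, order parameter, symmetry

## 1. Introduction

When a neural network is trained by gradient descent, its loss often stays almost constant for a long time before it falls again. Statistical mechanical studies of online learning traced such plateaus to the interchangeability of hidden units [1, 2]. Later work related them to singular regions of the parameter space, where two units coincide or one is switched off [3].

These studies concern networks with a single output. Yoshida, Karakida, Okada and Amari [4] extended the order parameter equations to several outputs and found that plateaus then shorten or disappear. Their main theoretical result is that an orthogonally initialized student with two hidden units, learning from an orthogonal teacher, stays orthogonal for all time. The only earlier proof we know of is theirs. It establishes two lemmas on three families of Gaussian integrals, writes out fourteen scalar derivatives, and checks eight linear relations among them. A projection and uniqueness argument then carries these relations along the trajectory.

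In this paper we replace that computation by one observation: a signed exchange of the hidden units maps solutions to solutions. First, we write the equations of [4] as averages of outer products, a form in which this is visible at once. Second, we deduce the result from uniqueness of solutions, for every odd activation and every initial state covered by the original proof. Finally, we examine the role of the initial conditions.

The ingredients are not new. Permutations and sign changes of hidden units are classical symmetries of networks with odd activation [5]. The particular signed exchange we use already appears in [4, equation (A.8)], as a change of variables in Gaussian integrals at symmetric states. That a symmetry of a differential equation and its initial value is inherited by the solution is a basic principle of equivariant dynamics [6]. It has been applied to student–teacher loss landscapes [7] and to invariant sets of stochastic gradient descent [8]. Closest in spirit is its use by Hajjar and Chizat [9] for the gradient flow of infinitely wide networks. Our contribution is to apply the exchange to whole solutions of the order parameter equations, which makes the lemmas and the entrywise verification unnecessary. The proof uses no result from these works.

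## 2. Model

We use the model of [4]. A student and a teacher each have $N$ input units, two hidden units ($K=M=2$ in the notation there) and $O\geqslant 2$ output units. For an input $\boldsymbol\xi\sim\mathcal N(\mathbf 0,I_N)$, their outputs are

$$
\boldsymbol s=\sum_{i=1}^2\boldsymbol w_i\,g(x_i),\qquad
\boldsymbol t=\sum_{n=1}^2\boldsymbol v_n\,g(y_n),\qquad
x_i:=\boldsymbol J_i\cdot\boldsymbol\xi,\quad y_n:=\boldsymbol B_n\cdot\boldsymbol\xi, \tag{1}
$$

where $\boldsymbol w_i,\boldsymbol v_n\in\mathbb R^O$ and $g$ is the activation function. The order parameters are the six $2\times2$ matrices

$$
\begin{aligned}
Q_{ij}&=\boldsymbol J_i\cdot\boldsymbol J_j, & R_{in}&=\boldsymbol J_i\cdot\boldsymbol B_n, & T_{nm}&=\boldsymbol B_n\cdot\boldsymbol B_m,\\
D_{ij}&=\boldsymbol w_i\cdot\boldsymbol w_j, & E_{in}&=\boldsymbol w_i\cdot\boldsymbol v_n, & F_{nm}&=\boldsymbol v_n\cdot\boldsymbol v_m .
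\end{aligned} \tag{2}
$$

The matrices $Q,T,D,F$ are symmetric, and $T,F$ are constant in time. The column vectors $x=(x_1,x_2)^T$ and $y=(y_1,y_2)^T$ are jointly Gaussian with mean zero and

$$
\langle xx^T\rangle=Q,\qquad \langle xy^T\rangle=R,\qquad \langle yy^T\rangle=T, \tag{3}
$$

where $\langle\cdot\rangle$ is the average over the input. We let $g$ act on vectors componentwise.

## 3. Dynamics of order parameters in matrix form

The student performs online gradient descent on $\frac12\|\boldsymbol t-\boldsymbol s\|^2$ with learning rate $\eta/N$. Introduce the error signals $a_i:=\boldsymbol w_i\cdot(\boldsymbol t-\boldsymbol s)$ and $b_n:=\boldsymbol v_n\cdot(\boldsymbol t-\boldsymbol s)$, and the backpropagated error $\delta$. In terms of order parameters,

$$
a=E\,g(y)-D\,g(x),\qquad b=F\,g(y)-E^Tg(x),\qquad \delta_i:=g'(x_i)\,a_i . \tag{4}
$$

One learning step is $\Delta\boldsymbol J_i=\frac\eta N\delta_i\boldsymbol\xi$ and $\Delta\boldsymbol w_i=\frac\eta N g(x_i)(\boldsymbol t-\boldsymbol s)$. With time measured in units of $N$ steps, the macroscopic equations for $N\to\infty$ are

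$$
\begin{aligned}
\dot Q&=\eta\,\langle \delta x^T+x\delta^T\rangle+\eta^2\langle\delta\delta^T\rangle, &\qquad \dot R&=\eta\,\langle\delta y^T\rangle,\\
\dot D&=\eta\,\langle a\,g(x)^T+g(x)\,a^T\rangle, & \dot E&=\eta\,\langle g(x)\,b^T\rangle .
\end{aligned} \tag{5}
$$

These are equations (3) and (6) of [4], with the sums kept inside the averages. As in that paper, a statement about learning at $N\to\infty$ means a statement about solutions of (5).

## 4. Case of orthogonal initialization

The orthogonal initialization of [4], given by equations (13) and (20) there, is

$$
Q=T=D=F=I,\qquad R=0,\qquad E=\begin{pmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix}. \tag{6}
$$

That is, the first layers are random, and the second layers are two orthonormal pairs that differ by a rotation through an arbitrary angle $\phi$. The only feature of (6) we need is that each of the six matrices $X$ satisfies

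$$
X_{11}=X_{22},\qquad X_{12}=-X_{21}. \tag{7}
$$

**Proposition.** *Let $g$ be odd, and consider a solution of (5) near whose trajectory the right-hand sides are locally Lipschitz in $(Q,R,D,E)$. If the six order parameter matrices satisfy (7) initially, as they do under (6), then they satisfy (7) throughout learning. In particular, $\boldsymbol w_1\perp\boldsymbol w_2$ and $\boldsymbol J_1\perp\boldsymbol J_2$ at all times.*

The proof is in appendix A.

Condition (7) on all six matrices is equivalent to condition $(*)$ in the appendix of [4]. The proposition therefore contains both the result stated in that paper and the stronger invariance obtained in its proof. It shows that the student cannot enter the singular region $\boldsymbol J_1=\boldsymbol J_2$ unless both vectors vanish.

## 5. Cases of other initial conditions

The proposition of [4] is introduced under the initial conditions (6), and its proof uses them at equation (A.4) there. Its displayed wording, however, mentions only $\boldsymbol w_1\perp\boldsymbol w_2$ and $\boldsymbol v_1\perp\boldsymbol v_2$. One may ask whether these two relations alone suffice. They do not, so that wording must be read together with its initial conditions.

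Take $g(z)=\operatorname{erf}(z/\sqrt2)$ and start from $Q=T=D=I$ and $R=0$, with arbitrary $\boldsymbol v_1,\boldsymbol v_2$. Appendix B shows that

$$
\ddot D_{12}(0)=\frac{2\eta^2}{\pi^2}\Big(1-\frac\eta3\Big)\rho,\qquad \rho:=\big(E(0)E(0)^T\big)_{12}. \tag{8}
$$

For $0<\eta<3$, orthogonality is thus lost immediately whenever $\rho\ne0$. This happens in both of the following examples, in which $\boldsymbol w_1,\boldsymbol w_2$ are the first two coordinate vectors and $\boldsymbol v_1\perp\boldsymbol v_2$.

- For $O=2$, the teacher $\boldsymbol v_1=(2,2)$, $\boldsymbol v_2=(-1,1)$ has vectors of unequal length and gives $\rho=3$.
- For $O=3$, the teacher $\boldsymbol v_1=(1,1,0)/\sqrt2$, $\boldsymbol v_2=(0,0,1)$ is orthonormal but spans a different plane from the student, and gives $\rho=1/2$.

These examples only delimit the statement. The proof of the proposition does not depend on them.

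## 6. Conclusion

We gave a short proof that orthogonal initialization is preserved in the multiple-output perceptron of [4]. The overlap of the two hidden units changes sign under a relabeling that changes neither the equations nor the initial state, so it must vanish. Like the original result, this concerns the exactly symmetric trajectory at $N\to\infty$. Its long-time stability under the fluctuations present at finite $N$ is a separate question.

## Appendix A. Proof of the proposition

We show that (7), if true initially for all six matrices, remains true.

**Proof.** Let $P$ be the quarter turn $(z_1,z_2)\mapsto(-z_2,z_1)$. For a $2\times2$ matrix $X$, put

$$
X^*:=PXP^T=\begin{pmatrix}X_{22}&-X_{21}\\-X_{12}&X_{11}\end{pmatrix}. \tag{A.1}
$$

Condition (7) says exactly that $X^*=X$.

Replace all six matrices of the given solution by their starred versions. By (3), the Gaussian vectors for the new matrices can be taken to be $Px$ and $Py$. Since $g$ is odd, $g(Pz)=Pg(z)$. Together with $P^TP=I$, this shows that $a$ and $b$ in (4) become $Pa$ and $Pb$. Since $g'$ is even, $\delta$ becomes

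$$
\big(-g'(-x_2)\,a_2,\ g'(x_1)\,a_1\big)^T=P\delta .
$$

Thus every vector in (5) is multiplied by $P$, and every outer product in (5) is starred. By linearity, the left-hand sides are starred too. Hence the starred matrices again solve (5).

By hypothesis, the two solutions have the same $T,F$ and the same initial value. They therefore coincide, by uniqueness for differential equations with locally Lipschitz right-hand side. (The Lipschitz condition is needed only near the given trajectory, since two solutions could first separate only at a point of it.) So (7) holds at all times. As $D$ and $Q$ are symmetric, (7) gives $D_{12}=Q_{12}=0$. ■

## Appendix B. Calculation for the counterexamples

Here we derive (8). For $g(z)=\operatorname{erf}(z/\sqrt2)$, the averages in (5) are smooth functions of the order parameters, known in closed form [1]. In particular, the Lipschitz hypothesis holds. We need only the formula

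$$
\langle g(u)g(u')\rangle=\frac2\pi\arcsin\frac{\langle uu'\rangle}{\sqrt{(1+\langle u^2\rangle)(1+\langle u'^2\rangle)}} \tag{B.1}
$$

for centered, jointly Gaussian $u,u'$ [1]. For a standard Gaussian $z$, we have $\langle g(z)^2\rangle=1/3$, $\langle g'(z)\rangle=\langle zg(z)\rangle=1/\sqrt\pi$ and $\langle g(z)\rangle=\langle g'(z)g(z)\rangle=0$.

Put $C:=\langle g(x)g(y)^T\rangle$ and $G:=\langle g(x)g(x)^T\rangle$, so that

$$
\dot D=\eta\,(EC^T+CE^T-DG-GD). \tag{B.2}
$$

From now on, all quantities are evaluated at time zero. Then $x_1,x_2,y_1,y_2$ are independent standard Gaussians, so $C=0$, $G=I/3$, and $\dot D$ is diagonal. Substituting $\delta_i=g'(x_i)\big(\sum_nE_{in}g(y_n)-g(x_i)\big)$ in (5) gives

$$
\dot R=\frac\eta\pi E,\qquad \dot Q_{12}=\eta^2\langle\delta_1\delta_2\rangle=\frac{\eta^2\rho}{3\pi}.
$$

At zero covariance and unit variances, (B.1) has derivative $1/\pi$ in the covariance and derivative zero in the variances. Hence $\dot C=\dot R/\pi$ and $\dot G_{12}=\dot Q_{12}/\pi$. Differentiating (B.2), we obtain

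$$
\ddot D_{12}=\eta\Big[(E\dot C^T+\dot CE^T)_{12}-2\dot G_{12}\Big]
=\eta\Big[\frac{2\eta\rho}{\pi^2}-\frac{2\eta^2\rho}{3\pi^2}\Big],
$$

which is (8). ■
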